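# A short consistency proof for multilabel classification with hidden Markov predictors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Che, Zhu, and Shen classify multilabel time series by decoding a Gaussian hidden Markov model and fitting a random forest within each decoded state. Their main theorem states that this classifier attains the Bayes error asymptotically. We give a short, self-contained proof, with all model parameters estimated and the number of labels allowed to grow. The proof conditions on the hidden path, so that the observations become independent. One likelihood comparison then bounds the number of decoding errors, and a triangle inequality bounds their effect on a tree. No likelihood theory for hidden Markov models, analysis of the Viterbi algorithm, or quantitative separation condition is needed. The argument also yields a rate of convergence.**

***Index Terms*—Consistency, Hellinger affinity, hidden Markov models, method of types, random forests.**

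## I. Introduction

Sequential data such as video tend to stay in one regime for a long time, and the relation between features and labels may change with the regime. A natural strategy is to estimate the regimes and train one classifier for each. The difficulty is that the training sets are then selected by the data, and some of their members come from the wrong regime.

Che, Zhu, and Shen [1] develop this strategy for multilabel classification and establish its consistency in their Theorem 1. They build on the weighted loss and forest analysis of [2], and on the tree models of [3], [4]. Their outline has three components:

1. Consistent estimation of the hidden Markov parameters, under conditions taken from [5].
2. Recovery of most states, under an inequality linking the transition probabilities to the separation of the Gaussian laws.
3. Consistency of the forest, with the number of splits adjusted to the decoding errors.

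Related results do not cover this estimator. Viterbi training, which alternates between the path and the parameters, is generally biased for a fixed chain [6]. For slowly switching chains, [7] obtains sharp recovery rates with other estimators in a symmetric two-state model. The inverse inequalities of [8] concern parameters and latent distributions rather than the realized path.

In this article, we keep the division into decoding and classification from [1], and replace the three components by two direct estimates. The first counts decoding errors through the confusion matrix, with no preliminary theorem on parameter estimation and no separation inequality. The second shows that the cost of these errors does not depend on the number of splits. The Markov chain enters only through the probability of the true path and the size of its smallest state.

The tools are classical. We use the method of types [9], a comparison of penalized likelihoods in the manner of [10], and Le Cam's affinity bound for mixtures of product measures [11, Ch. 16]. Lemma 1 is a variant of the first-order identifiability bound of Ho and Nguyen [13, Thm. 3.1], and its proof uses the tail comparison of Teicher [12]. Lemma 3 adapts the histogram argument of [14, Ch. 9] and the cell-size calculations of [3], [4]. Each of these steps is proved below. The only result quoted, apart from elementary inequalities, is Kac's formula [15]: a finite irreducible chain with stationary law $\pi$ has mean return time $1/\pi_s$ to state $s$.

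We know of no proof of the theorem other than that of [1]. Our copy of [1] omits its appendix, so the comparison above rests on the outline and assumptions in its Section III.

Section II defines the estimator and Section III states the theorem. Section IV gives two examples, Section V discusses the result, and the Appendix contains the proofs.

## II. Methodology

### A. Model and loss

The hidden path $Z=(Z_1,\dots,Z_T)$ is a stationary irreducible Markov chain on $\{1,\dots,S\}$, $S\ge2$, with stationary law $\pi$ and transition probabilities $p_{ss'}$. Given $Z$, the pairs $(X_t,Y_t)\in\mathbb R^p\times\{\pm1\}^K$ are independent, and the law of the $t$th pair depends only on $Z_t$.

Write $\phi_{\theta_s}$ for the Gaussian density with mean and precision $\theta_s=(\mu_s,\Omega_s)$, and put $\theta=(\theta_1,\dots,\theta_S)$. In state $s$ the features have density $\phi_s=\phi_{\theta_s^\star}$. Let
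$$n_s=\#\{t:Z_t=s\},\qquad n=\min_s n_s .$$

For nonnegative weights $\omega_{\pm jk}$, a prediction $v\in\{\pm1\}$ for label $k$ incurs the loss
$$L_k(y,v)=|\delta_k(y)|\,\mathbb I(\delta_k(y)v<0),\qquad \delta_k(y)=\sum_{j:y^j=1}\omega_{+jk}-\sum_{j:y^j=-1}\omega_{-jk}.$$
Put $\Delta_k=\max_y|\delta_k(y)|$ and $\Gamma=\sum_k\Delta_k$. The loss scales with the weights, so their size must be specified when $K$ grows. We allow $\Gamma=O(K^{3/2})$. This covers any fixed loss, as well as the normalized weights used in [1], for which $\Gamma\le K$.

### B. The estimator

The cost function [1, (4)] is
$$\sum_{t,k}L_k\big(Y_t,f_{z_t,k}(X_t)\big)+H(z,\theta,Q), \tag{1}$$
where
$$H(z,\theta,Q)=-\sum_t\log\phi_{\theta_{z_t}}(X_t)-\log Q(z)+\lambda\sum_sJ(\Omega_s).$$
Here $Q(z)$ is the probability of the path $z$ under a candidate initial law and transition matrix, $J\ge0$ is the graphical lasso penalty, and $\lambda>0$ is fixed.

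The $X_t$ are almost surely distinct, so for every $z$ some $f$ makes the first sum in (1) vanish. Hence the part $(\hat z,\hat\theta,\hat Q)$ of any global minimizer minimizes $H$. This agrees with the decoding step [1, (5)], which has no label term. We fix any such minimizer, chosen as a measurable function of the data.

The cost leaves $f$ undetermined off the sample, and [1, (13)] takes it to be the following forest. For each state $s$ and label $k$, draw $B\ge1$ independent partitions of $\mathbb R^p$, independently of the data. Each is formed by $M$ midpoint splits, and each split uses coordinate $r$ with probability $p_r$. On a leaf $A$, a tree minimizes the training loss by predicting
$$\operatorname{Sign}\Big(\sum_{t:\hat z_t=s}\delta_k(Y_t)\,\mathbb I(X_t\in A)\Big),\qquad \operatorname{Sign}(0)=1 .$$
The classifier $\hat f_{s,k}$ is the sign of the average of the $B$ predictions.

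Two details are left open in [1]. The leaf to be split may be chosen uniformly at random, as in [3], or level by level, as in [4]; we treat both. Also, $\mathbb R$ has no midpoint, so we take midpoints in the bounded coordinates $\arctan x_r$.

## III. Statistical learning theory

As in [1], the generalization error is
$$\operatorname{Err}(f)=\sum_{s,k}\pi_s\,\mathbb E_sL_k\big(Y,f_{s,k}(X)\big),$$
where $\mathbb E_s$ refers to a new observation from state $s$. Let $g_{s,k}(x)=\mathbb E_s(\delta_k(Y)\mid X=x)$. Since $L_k(y,v)=(|\delta_k(y)|-\delta_k(y)v)/2$, the Bayes rule is $f^\star_{s,k}=\operatorname{Sign}g_{s,k}$, and
$$\operatorname{Err}(f)-\operatorname{Err}(f^\star)=\sum_{s,k}\pi_sR_{s,k}(f_{s,k}),$$
where
$$R_{s,k}(h)=\frac12\int(|g_{s,k}|-g_{s,k}h)\,\phi_s=\int|g_{s,k}|\,\mathbb I(g_{s,k}h<0)\,\phi_s . \tag{2}$$

The cost (1) does not depend on how the fitted states are numbered. We number them so as to minimize the count of decoding errors,
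$$N=\#\{t:\hat z_t\ne Z_t\}.$$

**Assumption 1** (Model). The quantities $S$, $p$, and $\theta^\star$ are fixed, and $\theta_1^\star,\dots,\theta^\star_S$ are distinct. The candidates $\theta$ lie in a fixed compact set $\Theta$ on which all precision matrices are positive definite. The true parameter is a candidate. Finally, $\min_s\pi_s\ge p_-$ for a constant $p_->0$.

This is weaker than Assumptions 1 and 2 of [1]. Their inequality (14) fails if two Gaussian laws coincide, and their condition (A2), $p_{ss'}\ge p_-$, gives $\pi_{s'}=\sum_s\pi_sp_{ss'}\ge p_-$.

Some weakening of (A2) is necessary. As printed, it contradicts Assumption 3 of [1], which forces the switching probabilities to zero. We keep only its consequence for $\pi$, and Example 1 shows that our assumptions can be met.

**Assumption 2** (Tuning). Let $\varepsilon=\max_{s\ne s'}p_{ss'}/p_{ss}$. As $T\to\infty$, for all $r$ and $s$,
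$$M\to\infty,\qquad M\sqrt\varepsilon\to0,\qquad K^3M/n_s\to0,\qquad p_r\log M-2\log K\to\infty .$$

This is Assumption 3 of [1]. The limit involving the random count $n_s$ is understood in probability.

**Assumption 3** (Smoothness). For a constant $D$, either all $g_{s,k}$ or all $f^\star_{s,k}$ are $D$-Lipschitz.

The second alternative is Assumption 4 of [1] read literally, and it forces each $f^\star_{s,k}$ to be constant. The first is the natural reading.

**Theorem 1.** *Under Assumptions 1–3, for any number $B$ of trees,*
$$\mathbb E\big(\operatorname{Err}(\hat f)\mid Z\big)-\operatorname{Err}(f^\star)=O_P\left(\Gamma\sqrt{\frac{M+\log T}{T}+\varepsilon\log\frac1\varepsilon}+K\sum_{r=1}^pM^{-p_r/2}\right), \tag{3}$$
*and this rate tends to zero. Thus $\hat f$ is consistent: $\operatorname{Err}(\hat f)-\operatorname{Err}(f^\star)\to0$ in probability, and also in mean when $\Gamma$ is bounded.*

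The idea of the proof is as follows. A candidate path explains the observations from true state $s$ by a mixture of fitted Gaussians, with weights given by row $s$ of its confusion matrix. To compete with the true path, it must make each of these mixtures close to the corresponding $\phi_s$. With only $S$ fitted Gaussians, this forces the confusion matrix to be close to a permutation. Each of the remaining errors then changes the sum in just one leaf of a tree.

## IV. Examples

**Example 1** (The assumptions can be met). Take $S=2$, $p_{12}=p_{21}=T^{-1/2}$, $M=\lfloor T^{1/5}\rfloor$, $p_r=1/p$, and a fixed loss. Then $\pi=(1/2,1/2)$, and both states are visited with probability tending to one. By (10) below, both $n_s$ are of order $T$ in probability. Assumptions 1–3 therefore hold for any two distinct Gaussians and any Lipschitz $g_{s,k}$.

**Example 2** (The label term must not steer the path). One might instead minimize (1) jointly, with each $f_{s,k}$ restricted to be constant on the leaves of a tree. That estimator can be inconsistent, so the theorem cannot be read in this way.

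In Example 1, take $B=1$, allow all transition matrices, and let $\delta_k(y)=y^k$. Let all $K$ labels equal $\xi_t$, where the $\xi_t$ are independent signs, independent of the features and states, with $P(\xi_t=-1)=1/3$. Then $g_{s,k}\equiv1/3$.

Under consistency, each set $\{\hat f_{s,k}=-1\}$ has vanishing probability under one Gaussian, hence under both. As a union of leaves, it contains $o_P(T)$ sample points, by (8) below with $\delta_k$ replaced by $1$. Also $H\ge-CT$, because the candidate densities are bounded. The minimum cost is therefore at least $(K/3-C)T-o_P(T)$.

Now take the path that copies $\xi$, with constant classifiers and all initial and transition probabilities equal to $1/2$. It has no label loss, and its cost is at most $CT$ with probability tending to one. Since $C$ does not depend on $K$, this is a contradiction for $K>6C$.

## V. Discussion

The bound (3) contains no product of $M$ and $\varepsilon$. For a fixed loss and fixed $p_r$, the proof needs only $M\to\infty$, $M/T\to0$, $\varepsilon\to0$, and that every state be visited with probability tending to one. The size of the trees thus need not be tuned to the switching rate.

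We do not claim that the rate is sharp; compare the decoding rates in [7]. Like Theorem 1 of [1], the result concerns a global minimizer and data-independent splits. It does not address local minimizers found by coordinate descent, or states with vanishing stationary probability, which (A2) of [1] excludes.

## Appendix

Throughout, $T\ge2$, and $c,C$ denote positive constants depending only on $S,p,\Theta,\theta^\star,\lambda,D$. We write $\mathbb E_Z$ for expectation given $Z$, and
$$\ell=-\log\Big(\pi_{Z_1}\prod_{t<T}p_{Z_tZ_{t+1}}\Big).$$
For an $S\times S$ stochastic matrix $W=(w_{sj})$, let $d(W)$ be its entrywise $\ell_1$ distance to the nearest permutation matrix.

**Lemma 1** (Mixtures). *For every $\theta\in\Theta$ and every stochastic matrix $W$, the mixtures $m_s=\sum_jw_{sj}\phi_{\theta_j}$ satisfy*
$$\max_s\|m_s-\phi_s\|_1\ge c\,d(W).$$

*Proof.* We first note that distinct Gaussian densities are linearly independent over the polynomials. Indeed, a nontrivial relation would read $\sum_jP_je^{a_j}=0$, with nonzero polynomials $P_j$ and distinct quadratics $a_j$ vanishing at $0$. Choose $x$ at which all $P_j(x)$ are nonzero and the $a_j(x)$ are distinct. As polynomials in $\tau$, the $P_j(\tau x)$ are nonzero and the differences $a_i(\tau x)-a_j(\tau x)$ are nonconstant. So one term dominates all the others as $\tau\to\infty$, which is impossible.

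Suppose the lemma fails. Then along some sequence of pairs $(\theta,W)$ with $d(W)>0$, we have $\|m_s-\phi_s\|_1=o(d(W))$ for all $s$. By compactness we may assume that the sequence converges. At the limit, $m_s=\phi_s$ for all $s$, by Fatou's lemma.

By linear independence, each of the $S$ distinct $\theta_s^\star$ occurs among the $S$ limiting components. After renumbering the components, which leaves $d(W)$ unchanged, we have $\theta\to\theta^\star$. Linear independence then gives $W\to I$.

Put $\eta=\|W-I\|_1+\|\theta-\theta^\star\|\ge d(W)$. Along a subsequence, $(W-I,\theta-\theta^\star)/\eta\to(A,v)\ne0$. Pointwise,
$$\frac{m_s-\phi_s}{\eta}=\sum_j\frac{(W-I)_{sj}}{\eta}\phi_{\theta_j}+\frac{\phi_{\theta_s}-\phi_s}{\eta}\ \longrightarrow\ \sum_jA_{sj}\phi_j+u_s\phi_s ,$$
where $u_s$ is the derivative of the log density in the direction $v_s=(\dot\mu,\dot\Omega)$:
$$u_s(x)=\text{const}+\dot\mu^\top\Omega_s^\star(x-\mu_s^\star)-\tfrac12(x-\mu_s^\star)^\top\dot\Omega\,(x-\mu_s^\star).$$
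The limit vanishes by Fatou's lemma. Linear independence gives $A_{sj}=0$ for $j\ne s$, and $A_{ss}+u_s\equiv0$. But $u_s$ is constant only if $v_s=0$, in which case $u_s=0$. Thus $(A,v)=0$, a contradiction. ∎

**Lemma 2** (Decoding). *If $n\ge1$, then $\mathbb E_Z(N/T)^2\le C(\ell+\log T)/n$.*

*Proof.* Fix $Z$. For a path $z$, define
$$q_{\theta,z}(x_1,\dots,x_T)=\prod_t\phi_{\theta_{z_t}}(x_t),\qquad w_{sj}=\frac{\#\{t:Z_t=s,\ z_t=j\}}{n_s}.$$
We call $W=(w_{sj})$ the confusion matrix of $z$. The sample $X=(X_1,\dots,X_T)$ has density $q=q_{\theta^\star,Z}$.

Group the paths into classes with the same first state, transition counts, and confusion matrix. There are at most $T^C$ classes. Let $\bar q_{\theta,\mathcal C}$ be the average of $q_{\theta,z}$ over a class $\mathcal C$.

*Step 1: The decoded class has a large likelihood.* Under any Markov chain the paths in $\mathcal C$ are equally likely, so each has probability at most $1/|\mathcal C|$. Let $\hat{\mathcal C}$ be the class of $\hat z$. Comparing $H$ at its minimizer and at the truth gives
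$$\bar q_{\hat\theta,\hat{\mathcal C}}(X)\ \ge\ \hat Q(\hat z)\,q_{\hat\theta,\hat z}(X)\ \ge\ e^{-\ell-C}q(X).$$
Let $\mathcal G\subset\Theta$ be a $1/T$-net with at most $T^C$ points, and let $\tilde\theta\in\mathcal G$ be nearest to $\hat\theta$. On $\Theta$, the function $\log\phi_{\theta_j}(x)$ is $C(1+\|x\|^2)$-Lipschitz in $\theta$. Hence
$$\bar q_{\tilde\theta,\hat{\mathcal C}}(X)\ge e^{-\ell-V}q(X),\qquad V=\frac CT\sum_t(1+\|X_t\|^2), \tag{4}$$
and $\mathbb E_ZV\le C$.

*Step 2: A class far from a permutation has a small likelihood.* Fix $\theta$ and a class $\mathcal C$ with confusion matrix $W$. With $m_s$ as in Lemma 1, put
$$\rho_s=\int\sqrt{\phi_sm_s},\qquad \rho=\prod_s\rho_s^{n_s},\qquad u=\prod_t\sqrt{\frac{\phi_{Z_t}(x_t)}{m_{Z_t}(x_t)}} .$$
Then $\int q/u=\rho$. For $z\in\mathcal C$,
$$\int q_{\theta,z}\,u=\prod_s\ \prod_{t:Z_t=s}\int\phi_{\theta_{z_t}}\sqrt{\phi_s/m_s}\ \le\ \rho .$$
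This is the inequality of arithmetic and geometric means, since the $n_s$ factors belonging to state $s$ have average $\int m_s\sqrt{\phi_s/m_s}=\rho_s$. Averaging over $\mathcal C$ gives $\int\bar q_{\theta,\mathcal C}\,u\le\rho$. By Cauchy–Schwarz,
$$\mathbb E_Z\sqrt{\frac{\bar q_{\theta,\mathcal C}(X)}{q(X)}}=\int\sqrt{q/u}\,\sqrt{\bar q_{\theta,\mathcal C}\,u}\ \le\ \rho\ \le\ e^{-cn\,d(W)^2}. \tag{5}$$
The last inequality follows from Lemma 1 and
$$\|m_s-\phi_s\|_1^2\le4\big\|\sqrt{m_s}-\sqrt{\phi_s}\big\|_2^2=8(1-\rho_s).$$

*Step 3: Summation.* Let $W_{\mathcal C}$ be the confusion matrix of $\mathcal C$, and put
$$U=\sum_{\theta\in\mathcal G}\sum_{\mathcal C}e^{cn\,d(W_{\mathcal C})^2}\sqrt{\bar q_{\theta,\mathcal C}(X)/q(X)} .$$
By (5), $\mathbb E_ZU\le T^C$, so $\mathbb E_Z\log U\le C\log T$ by Jensen's inequality. Keeping only the term $(\tilde\theta,\hat{\mathcal C})$ and using (4),
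$$cn\,d(W_{\hat{\mathcal C}})^2\le\log U+(\ell+V)/2 .$$
Finally, $N\le T\,d(W_{\hat{\mathcal C}})$, because matching the states by a permutation $\sigma$ leaves $\sum_sn_s(1-w_{s\sigma(s)})$ errors. Taking expectations completes the proof. ∎

If $\Theta$ contains no other rearrangement of $\theta^\star$, no renumbering occurs in the proof of Lemma 1. Both lemmas then hold with $d(W)=\|W-I\|_1$ and the original numbering of the fitted states.

**Lemma 3** (One tree). *If $n\ge1$, every tree $h$ for state $s$ and label $k$ satisfies*
$$\mathbb E_ZR_{s,k}(h)\le\Delta_k\left(\frac{\mathbb E_ZN}{n_s}+\sqrt{\frac{M+1}{n_s}}\right)+C\sum_rM^{-p_r/2}.$$

*Proof.* Write $g=g_{s,k}$ and $R=R_{s,k}$. The partitions are identically distributed and independent of the data and $Z$, so they remain so after the fitted states are renumbered. For a leaf $A$, put
$$\nu(A)=\int_Ag\,\phi_s,\qquad \hat\nu(A)=\frac1{n_s}\sum_{t:\hat z_t=s}\delta_k(Y_t)\,\mathbb I(X_t\in A),$$
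and define $\tilde\nu(A)$ in the same way with $Z$ in place of $\hat z$.

Let $a(x)$ be the point nearest the origin in the closure of the leaf containing $x$, and let $h^\circ(x)=\operatorname{Sign}g(a(x))$. Both $h$ and $h^\circ$ are constant on leaves, and $\hat\nu(A)(h^\circ(A)-h(A))\le0$ because $h(A)=\operatorname{Sign}\hat\nu(A)$. So (2) gives
$$R(h)-R(h^\circ)=\frac12\sum_A\nu(A)\big(h^\circ(A)-h(A)\big)\le\sum_A|\hat\nu(A)-\nu(A)| . \tag{6}$$
Each wrongly decoded observation lies in one leaf, so
$$\sum_A|\hat\nu(A)-\tilde\nu(A)|\le\Delta_kN/n_s . \tag{7}$$
Given $Z$ and the partition, $\tilde\nu(A)$ has mean $\nu(A)$ and variance at most $\Delta_k^2n_s^{-1}\int_A\phi_s$. Cauchy–Schwarz over the $M+1$ leaves gives
$$\mathbb E_Z\sum_A|\tilde\nu(A)-\nu(A)|\le\Delta_k\sqrt{(M+1)/n_s}. \tag{8}$$

It remains to bound $R(h^\circ)$. If $\operatorname{Sign}g$ is constant, then $R(h^\circ)=0$. Otherwise $g$ is $D$-Lipschitz. Let $e_r(x)$ be the length of the $r$th edge of the leaf containing $x$, in arctangent coordinates. Since $a_r(x)$ lies between $0$ and $x_r$, whenever $g(x)h^\circ(x)<0$ we have
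$$|g(x)|\le|g(x)-g(a(x))|\le D\sum_r|x_r-a_r(x)|\le D\sum_r(1+x_r^2)\,e_r(x).$$

With uniform choice of leaves, the $i$th split halves $e_r(x)$ with probability $p_r/i$. Hence
$$\mathbb E\,e_r(x)\le C\prod_{i=1}^M\Big(1-\frac{p_r}{2i}\Big)\le CM^{-p_r/2}.$$
With splitting level by level, every leaf has depth at least $\log M-1$. Each level multiplies the mean by $1-p_r/2$, and the same bound follows. Integrating against $\phi_s$ gives $\mathbb E_ZR(h^\circ)\le C\sum_rM^{-p_r/2}$. Together with (6)–(8), this proves the lemma. ∎

**Proof of Theorem 1.** Wherever the vote has the wrong sign, so do at least half of the trees. By (2), $R_{s,k}(\hat f_{s,k})$ is therefore at most twice the average of $R_{s,k}$ over the trees. Lemmas 2 and 3 give, for $n\ge1$,
$$\mathbb E_Z\operatorname{Err}(\hat f)-\operatorname{Err}(f^\star)\le C\,\Gamma\,\frac Tn\sqrt{\frac{M+\ell+\log T}{n}}+CK\sum_rM^{-p_r/2}. \tag{9}$$
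We now bound $\ell$ and $T/n$.

For large $T$ we have $\varepsilon\le1/e$. Then $-p_{ss'}\log p_{ss'}\le\varepsilon\log(1/\varepsilon)$ for $s'\ne s$, and $-p_{ss}\log p_{ss}\le1-p_{ss}\le S\varepsilon$. Thus the nonnegative variable $\ell$ satisfies
$$\mathbb E\,\ell\le\log S+CT\varepsilon\log(1/\varepsilon).$$

Next, let $\alpha_t$ be the probability that state $s$ is first visited at time $t$. By stationarity, $\alpha_t$ is nonincreasing in $t$. Let $\tau_m$ be the time needed for $m$ returns from $s$ to itself, so that $\mathbb E\tau_m=m/\pi_s$ by Kac's formula. Since $P(\tau_m>T-t)$ is nondecreasing in $t$, the Markov property and Chebyshev's sum inequality give
$$P(1\le n_s\le m)=\sum_{t=1}^T\alpha_t\,P(\tau_m>T-t)\le\frac1T\sum_{t=1}^TP(\tau_m>T-t)\le\frac m{T\pi_s}. \tag{10}$$
Assumption 2 implies $P(n_s=0)\to0$, and Assumption 1 gives $\pi_s\ge p_-$. Hence $T/n=O_P(1)$, and (9) yields (3).

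To see that the rate vanishes, recall that $\Gamma^2=O(K^3)$. The last condition of Assumption 2 says that $KM^{-p_r/2}\to0$, so in particular $K^2=o(M)$. The other conditions then give $K^3M/T\to0$, $K^5=o(T)$, and $K^4\varepsilon\to0$. Consequently,
$$\frac{K^3\log T}{T}=O\big(T^{-2/5}\log T\big)\to0,\qquad K^3\varepsilon\log\frac1\varepsilon=O\Big(\varepsilon^{1/4}\log\frac1\varepsilon\Big)\to0 .$$

The excess error lies in $[0,\Gamma]$. Markov's inequality given $Z$ now yields convergence in probability, and bounded convergence yields convergence in mean when $\Gamma$ is bounded. ∎

## References

[1] Y. Che, Y. Zhu, and X. Shen, "Multilabel classification with multivariate time series predictors," manuscript dated August 31, 2019.

[2] Y. Zhu, X. Shen, H. Jiang, and W. H. Wong, "Collaborative multilabel classification," *Journal of the American Statistical Association*, vol. 118, pp. 913–924, 2023.

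[3] G. Biau, L. Devroye, and G. Lugosi, "Consistency of random forests and other averaging classifiers," *Journal of Machine Learning Research*, vol. 9, pp. 2015–2033, 2008.

[4] G. Biau, "Analysis of a random forests model," *Journal of Machine Learning Research*, vol. 13, pp. 1063–1095, 2012.

[5] J. Tadjuidje Kamgaing, "Maximum likelihood estimators for multivariate hidden Markov mixture models," Tech. Rep., 2013.

[6] J. Lember and A. Koloydenko, "The adjusted Viterbi training for hidden Markov models," *Bernoulli*, vol. 14, no. 1, pp. 180–206, 2008.

[7] I. Kaddouri and M. Ndaoud, "Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models," arXiv:2610.09123, 2026.

[8] T. Pham, D. Le, A. Rinaldo, and N. Ho, "The statistical geometry of latent recovery in hidden Markov models," arXiv:2611.00680, 2026.

[9] I. Csiszár, "The method of types," *IEEE Transactions on Information Theory*, vol. 44, no. 6, pp. 2505–2523, 1998.

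[10] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Transactions on Information Theory*, vol. 37, no. 4, pp. 1034–1054, 1991.

[11] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[12] H. Teicher, "Identifiability of finite mixtures," *Annals of Mathematical Statistics*, vol. 34, no. 4, pp. 1265–1269, 1963.

[13] N. Ho and X. Nguyen, "Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures," arXiv:1501.02497, 2015.

[14] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[15] M. Kac, "On the notion of recurrence in discrete stochastic processes," *Bulletin of the American Mathematical Society*, vol. 53, pp. 1002–1010, 1947.
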